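\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Thomson's spectral window and pure tones]{The leakage estimate for Thomson's spectral window by comparison with pure tones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abreu and Romero proved that the spectral window of Thomson's multitaper
estimator, built from $K=\lfloor 2NW\rfloor$ Slepian tapers of length $N$ and
bandwidth $W$, lies within $O(\log N/K)$ of the ideal band-pass kernel in
$L^1$. We give a simpler proof. The Slepian tapers leak no more energy in total
than any other $K$ orthonormal vectors, and the leakage of $K$ equally spaced
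pure tones is bounded by a harmonic sum. This comparison replaces the
second-moment analysis of the Slepian eigenvalues and yields the explicit bound
$(6+2\log K)/K$.
\end{abstract}

\maketitle

\section{Introduction}
Thomson's estimator of a power spectrum \cite{Thomson} averages periodograms
tapered by Slepian's \emph{discrete prolate spheroidal sequences}
\cite{Slepian}. Its bias is governed by a \emph{spectral window}, which Thomson
observed to be nearly rectangular. Abreu and Romero \cite[Theorem 2.1]{AR}
turned this observation into an $L^1$ estimate.

This note proves their theorem from one remark: \emph{the Slepian tapers solve
an optimization problem, so their leakage can be bounded by computing that of a
competitor}. The columns of a discrete Fourier matrix are good enough as
competitors, and their Fourier transforms are geometric sums.

The proofs in \cite{AR} and in its multidimensional extension \cite{AnR} go
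through the second moment of the eigenvalues. They bound the leakage by
$\operatorname{trace}(B-B^2)$, where $B$ is the prolate matrix, and estimate
this trace with an approximation lemma for convolutions. The shortest route we
know in the literature keeps the first step and takes the trace estimate from
Zhu and Wakin \cite[proof of Theorem 3.2]{ZW}; see also \cite{BBK}. Another
route uses the much finer bounds for individual eigenvalues in \cite{KRD}. The
argument below does not square $B$, and it needs no trace estimate,
approximation lemma, infinite series or bound on an individual eigenvalue.

The ingredients are classical. The extremal property is Ky Fan's principle
\cite{Fan}, familiar in this setting as the Karhunen--Lo\`eve optimality of the
Slepian basis \cite{DW}, \cite[Section 1.1.2]{ROAST}. Fourier vectors have been
compared with Slepian vectors through low-rank corrections in \cite{FST,ROAST}.
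Closest in spirit is \cite[Theorem 3.3]{ZW}, which follows Landau \cite{Landau}
and uses a trial space of windowed Fourier vectors to locate the index where
the eigenvalues cross $1/2$. The passage from leakage to the $L^1$ norm in
Section \ref{sec_main} is that of \cite{AR}, in condensed form. Our contribution
is to obtain the leakage bound by testing Ky Fan's principle on pure tones,
which we have not seen done elsewhere.

\section{Thomson's estimator and its spectral window}
\label{sec_thomson}
Throughout, $N\geq2$ is an integer, $W<1/2$, and
\[
K:=\lfloor 2NW\rfloor,\qquad I:=[-1/2,1/2],\qquad J:=[-W,W].
\]
We assume $K\geq 1$, since otherwise there are no tapers to average. Thus
$1\leq K\leq 2NW<N$. For $v\in\mathbb{C}^N$ we write
\[
\widehat v(\xi):=\sum_{t=0}^{N-1}v_te^{-2\pi it\xi}=\ip{v}{e_\xi},
\qquad e_\xi:=\big(e^{2\pi it\xi}\big)_{t=0}^{N-1}.
\]
The \emph{prolate matrix} is the real symmetric $N\times N$ matrix
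\begin{equation}
\label{eq_B}
B_{tn}:=\int_Je^{2\pi i(t-n)\xi}\,d\xi=\frac{\sin 2\pi W(t-n)}{\pi(t-n)},
\qquad B_{tt}=2W.
\end{equation}
The \emph{Slepian tapers} $v^{(0)},\ldots,v^{(N-1)}$ are an orthonormal basis of
eigenvectors of $B$, with eigenvalues $\lambda_0\geq\dots\geq\lambda_{N-1}$.
Their transforms $U_k:=\widehat{v^{(k)}}$ are the \emph{Slepian functions}.
(Other conventions differ by a unimodular factor, which is irrelevant here.)

Let $x$ be a real, centered, stationary Gaussian process with spectral density
$S$. From the samples $x(0),\ldots,x(N-1)$, Thomson forms
\[
\widehat S_{(K)}(\xi):=\frac1K\sum_{k=0}^{K-1}
\Big|\sum_{t=0}^{N-1}x(t)v^{(k)}_te^{-2\pi it\xi}\Big|^2 .
\]
The expectation of this estimator is the periodic convolution
$S*\frac1K\rho_K$, where
\[
\rho_K(\xi):=\sum_{k=0}^{K-1}\abs{U_k(\xi)}^2 .
\]
The function $\frac1K\rho_K$ is the spectral window.

\begin{theorem}[Spectral leakage estimate]
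\label{th_main}
For all $N$, $W$ and $K$ as above,
\begin{equation}
\label{eq_main}
\norm{\frac1K\rho_K-\frac1{2W}\mathbf 1_J}_{L^1(I)}\leq\frac{6+2\log K}{K}.
\end{equation}
\end{theorem}

Since $K<N$ and $N\geq 2$, the right-hand side is at most $11\log N/K$. So
Theorem \ref{th_main} contains \cite[Theorem 2.1]{AR}, uniformly in $N$ and
$W$. The improvement from $\log N$ to $1+\log K$ is a by-product of the proof;
it can also be deduced from \cite[Corollary 2]{KRD}.

Pure tones also handle the eigenvalue-weighted window
$\tilde\rho:=\sum_{k=0}^{N-1}\lambda_k\abs{U_k}^2$ of \cite[Theorem 2.2]{AR}.

\begin{theorem}
\label{th_weighted}
The bound \eqref{eq_main} remains true with $\tilde\rho$ in place of $\rho_K$.
\end{theorem}

\section{Analysis of the spectral window}
\label{sec_analysis}
If $v\in\mathbb{C}^N$ is a unit vector, then $\int_I\abs{\widehat v}^2=1$ by
Parseval's identity, and $\int_J\abs{\widehat v}^2=\ip{Bv}{v}$ by \eqref{eq_B}.
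The \emph{leakage} of $v$ is
\[
\ell(v):=\int_{I\setminus J}\abs{\widehat v(\xi)}^2\,d\xi=1-\ip{Bv}{v}.
\]
In particular, $\ell(v^{(k)})=1-\lambda_k$.

\begin{lemma}
\label{lem_total}
The total leakage of Thomson's tapers satisfies
\[
\sum_{k=0}^{K-1}\ell(v^{(k)})\leq 2+\log K.
\]
\end{lemma}

The proof is in Section \ref{sec_tech}. It shows that this total is at most
that of $K$ equally spaced tones, which in turn is at most
$1+\frac13+\frac15+\dots+\frac15+\frac13+1$, with $K$ terms.

\subsection{Proof of Theorem \ref{th_main}}
\label{sec_main}
The function $h:=\frac1K\rho_K-\frac1{2W}\mathbf 1_J$ has integral zero on $I$,
so $\norm{h}_{L^1(I)}=2\int_Ih_+$, where $h_+:=\max(h,0)$. Bessel's inequality
gives $\rho_K(\xi)\leq\norm{e_\xi}^2=N$. Hence
$h_+\leq\frac NK-\frac1{2W}$ on $J$, while $h_+=\frac1K\rho_K$ outside $J$. By
Lemma \ref{lem_total},
\[
\norm{h}_{L^1(I)}\leq\frac2K\Big(2NW-K+\sum_{k=0}^{K-1}\ell(v^{(k)})\Big)
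\leq\frac{2\,(3+\log K)}{K}.
\]
\qed

\section{MSE bounds}
Suppose that $S$ is a $1$-periodic $C^2$ function. By Taylor's formula,
$S*\frac1{2W}\mathbf 1_J$ differs from $S$ by at most $\norm{S''}_\infty W^2/6$.
Theorem \ref{th_main} then makes the bias bound of \cite[Section 4]{AR}
explicit:
\[
\abs{\mathbb{E}\,\widehat S_{(K)}(\xi)-S(\xi)}
\leq\norm{S''}_\infty\frac{W^2}{6}+\norm{S}_\infty\frac{6+2\log K}{K}.
\]
It is known that
$\operatorname{Var}\widehat S_{(K)}(\xi)\leq C\norm{S}_\infty^2/K$ with an
absolute constant $C$; see \cite[Theorem 2]{LR} and
\cite[Proposition 4.1]{AnR}. Since $(6+2\log K)^2/K$ is bounded, the mean
squared error is at most a constant multiple of
$\norm{S''}_\infty^2W^4+\norm{S}_\infty^2/K$. The choice $K\asymp N^{4/5}$
recovers the rate $N^{-4/5}$ of \cite{AR}.

\begin{remark}
Since $\sum_{k=0}^{N-1}\lambda_k=\operatorname{trace}B=2NW$, Lemma
\ref{lem_total} also gives $\sum_{k=K}^{N-1}\lambda_k\leq3+\log K$. A bound for
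this tail is the only eigenvalue estimate needed for the result on multi-band
signals in \cite[Theorem 5.1]{AR}.
\end{remark}

\section{Conclusions and outlook}
The near-rectangular shape of Thomson's window follows from the optimality of
the Slepian tapers and the decay of a geometric sum. The comparison tapers are
those of the ordinary periodogram averaged over $K$ neighboring frequencies. In
other words, Thomson's estimator leaks no more than that smoothed periodogram,
and this already gives \eqref{eq_main}.

The proof uses the relation $K=\lfloor2NW\rfloor$ only to bound $2NW-K$ by $1$.
For any integer $1\leq K\leq 2NW$ it gives the bound
$2(2NW-K+2+\log K)/K$. It does not capture the exponential decay of the
leakage when $K$ is well below $2NW$, for which we refer to \cite{KRD}.

\section{Technical lemmas}
\label{sec_tech}

\subsection{The extremal property}
The following is Ky Fan's principle \cite{Fan} for the matrix $B$. We include
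its standard proof.

\begin{lemma}
\label{lem_fan}
If $g_0,\ldots,g_{K-1}\in\mathbb{C}^N$ are orthonormal, then
\[
\sum_{k=0}^{K-1}\ell(v^{(k)})\leq\sum_{j=0}^{K-1}\ell(g_j).
\]
\end{lemma}

\begin{proof}
The numbers $p_k:=\sum_j|\ip{g_j}{v^{(k)}}|^2$, $0\leq k<N$, lie in $[0,1]$
and add up to $K$. With $\mu:=\lambda_{K-1}$,
\[
\sum_{j=0}^{K-1}\ip{Bg_j}{g_j}=K\mu+\sum_{k=0}^{N-1}(\lambda_k-\mu)p_k
\leq K\mu+\sum_{k=0}^{K-1}(\lambda_k-\mu)=\sum_{k=0}^{K-1}\lambda_k .
\]
Subtract both sides from $K$.
\end{proof}

\subsection{The leakage of a pure tone}
Let $f_\omega:=e_\omega/\sqrt N$ be the unit tone of frequency $\omega$.

\begin{lemma}
\label{lem_tone}
If $\abs{\omega}<W$, then
$\displaystyle\ell(f_\omega)\leq\frac{1}{2N(W-\abs{\omega})}$.
\end{lemma}

\begin{proof}
Summing a geometric progression gives, for $0<\abs u\leq1/2$,
\[
\big|\widehat{f_\omega}(\omega+u)\big|^2
=\frac{\sin^2\pi Nu}{N\sin^2\pi u}\leq\frac1{4Nu^2}.
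\]
Put $d:=W-\abs\omega$. Then $[\omega-d,\omega+d]\subseteq J$, so by periodicity
\[
\ell(f_\omega)\leq\int_{d<\abs u\leq1/2}
\big|\widehat{f_\omega}(\omega+u)\big|^2\,du\leq\frac1{2Nd}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem_total}}
Take the $K$ frequencies
\[
\omega_j:=\frac{2j+1-K}{2N},\qquad j=0,\ldots,K-1.
\]
They are spaced by $1/N$ and $K<N$, so the tones $f_{\omega_j}$ are
orthonormal. Moreover,
\[
2N(W-\abs{\omega_j})\geq K-\abs{2j+1-K},
\]
and the integers on the right are $1,3,5,\ldots,5,3,1$: they are odd, lie in
$[1,K]$, and each occurs at most twice. Lemmas \ref{lem_fan} and
\ref{lem_tone} give
\[
\sum_{k=0}^{K-1}\ell(v^{(k)})\leq\sum_{j=0}^{K-1}\ell(f_{\omega_j})
\leq\sum_{\substack{1\leq m\leq K\\ m\text{ odd}}}\frac2m\leq2+\log K,
\]
because $2/m\leq\int_{m-2}^m ds/s$ for $m\geq3$. \qed

\medskip
This completes the proof of Theorem \ref{th_main}.

\subsection{Proof of Theorem \ref{th_weighted}}
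Expanding $e_\xi$ in the Slepian basis gives
\[
\tilde\rho(\xi)=\ip{Be_\xi}{e_\xi}=N\big(1-\ell(f_\xi)\big)\in[0,N].
\]
Also $\int_I\tilde\rho=\operatorname{trace}B=2NW$. So
$\tilde\rho-N\mathbf 1_J$ has integral zero, is nonpositive on $J$, and is
nonnegative elsewhere. Using $\ell\leq1$, Lemma \ref{lem_tone} and the
substitution $s=2N(W-\abs\xi)$, we get
\begin{align*}
\norm{\tilde\rho-N\mathbf 1_J}_{L^1(I)}&=2N\int_J\ell(f_\xi)\,d\xi\\
&\leq2\int_0^{2NW}\min(1,1/s)\,ds=2+2\log(2NW).
\end{align*}
Finally, $2NW\leq2K$ and
$\norm{(\frac NK-\frac1{2W})\mathbf 1_J}_{L^1(I)}\leq\frac1K$. The triangle
inequality gives the bound $(3+2\log 2K)/K\leq(6+2\log K)/K$. \qed

\begin{thebibliography}{99}

\bibitem{AR}
L.~D. Abreu and J.~L. Romero,
\emph{MSE estimates for multitaper spectral estimation and off-grid compressive sensing},
IEEE Trans. Inform. Theory \textbf{63} (2017); arXiv:1703.08190.

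\bibitem{AnR}
J.~And\'en and J.~L. Romero,
\emph{Multitaper estimation on arbitrary domains},
SIAM J. Imaging Sci. \textbf{13} (2020); arXiv:1812.03225.

\bibitem{BBK}
M.~Boulsane, N.~H. Bourguiba and A.~Karoui,
\emph{Discrete prolate spheroidal wave functions: further spectral analysis and some related applications},
J. Sci. Comput. \textbf{82} (2020); arXiv:1905.08354.

\bibitem{DW}
M.~A. Davenport and M.~B. Wakin,
\emph{Compressive sensing of analog signals using discrete prolate spheroidal sequences},
Appl. Comput. Harmon. Anal. \textbf{33} (2012); arXiv:1109.3649.

\bibitem{Fan}
K.~Fan,
\emph{On a theorem of Weyl concerning eigenvalues of linear transformations. I},
Proc. Nat. Acad. Sci. U.S.A. \textbf{35} (1949), 652--655.

\bibitem{KRD}
S.~Karnik, J.~Romberg and M.~A. Davenport,
\emph{Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences},
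Appl. Comput. Harmon. Anal. \textbf{55} (2021); arXiv:2006.00427.

\bibitem{FST}
S.~Karnik, Z.~Zhu, M.~B. Wakin, J.~Romberg and M.~A. Davenport,
\emph{The fast Slepian transform},
Appl. Comput. Harmon. Anal. \textbf{46} (2019); arXiv:1611.04950.

\bibitem{Landau}
H.~J. Landau,
\emph{On the density of phase-space expansions},
IEEE Trans. Inform. Theory \textbf{39} (1993), 1152--1156.

\bibitem{LR}
K.~S. Lii and M.~Rosenblatt,
\emph{Prolate spheroidal spectral estimates},
Statist. Probab. Lett. \textbf{78} (2008), 1339--1348.

\bibitem{Slepian}
D.~Slepian,
\emph{Prolate spheroidal wave functions, Fourier analysis, and uncertainty. V: The discrete case},
Bell System Tech. J. \textbf{57} (1978), 1371--1430.

\bibitem{Thomson}
D.~J. Thomson,
\emph{Spectrum estimation and harmonic analysis},
Proc. IEEE \textbf{70} (1982), 1055--1096.

\bibitem{ROAST}
Z.~Zhu, S.~Karnik, M.~B. Wakin, M.~A. Davenport and J.~Romberg,
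\emph{ROAST: Rapid orthogonal approximate Slepian transform},
IEEE Trans. Signal Process. \textbf{66} (2018); arXiv:1712.04613.

\bibitem{ZW}
Z.~Zhu and M.~B. Wakin,
\emph{Approximating sampled sinusoids and multiband signals using multiband modulated DPSS dictionaries},
J. Fourier Anal. Appl. \textbf{23} (2017); arXiv:1507.00029.

\end{thebibliography}

\end{document}
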